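# The Delta Test over Linear Maps: Overfitting as a Dimension Selection Mechanism

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Delta test is understood to discard unnecessary variables because its bias grows with the dimension. This paper asks whether it still does so when minimised over all linear maps of the inputs, with no rank constraint or penalty. The regression function is assumed to be continuously differentiable and to depend on $s$ linear combinations of a fixed number of inputs. The input density is continuous and bounded above and below on a bounded convex set, and the noise is independent with sixteen finite moments. With the minimiser scaled so that neighbour distances are of order one, exactly $s$ of its singular values grow as a power of the sample size. For $s\ge4$ the exponents all equal $1/s$, and the cause is the bias. For $s=1,2,3$ they are $(1)$, $(3/4,1/4)$ and $(1/2,1/4,1/4)$, and the cause is overfitting. Restricting the search to diagonal maps can destroy the effect: with one relevant and one irrelevant input, uniform on a square, the irrelevant input receives the larger weight with probability tending to $1/3$.**

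## I. Introduction

A regression function often depends on only a few linear combinations of its inputs, and their number is seldom known. The Delta test [1], in its nearest-neighbour form half the leave-one-out error of the 1-NN estimator, is an attractive criterion for finding them because it needs no tuning.

Eirola, Lendasse, Corona and Verleysen [2] analyse it as a criterion for choosing a subset of variables. They argue that its expectation is smallest at the smallest sufficient subset, since $k$ variables and $M$ samples give a bias of order $M^{-2/k}$. Scaling and linear projection are left as further work. Minimisation over a Mahalanobis matrix had been proposed and tried on benchmarks in [3].

A linear map can keep an unnecessary direction with an arbitrarily small weight, at almost no cost in bias. It is therefore unclear whether the minimiser discards anything. This paper shows that, under the assumptions of Section II, it finds the true dimension $s$ among $d$ inputs. Two different mechanisms are responsible.

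- For $s\ge5$ the bias decides. The minimum exceeds the noise variance by an explicit multiple of $M^{-2/s}$, and the rescaled metric converges to a weighted gradient outer product (Theorem 2).
- For $s\le3$ the bias cannot decide, as it is negligible for some metrics which use all $d$ directions. However, almost all distinguishable metrics with small bias are as degenerate as possible, and the best fit to the noise is found among these (Theorem 3). The minimum lies *below* the noise variance by a constant times $\sqrt{\log M/M}$, and the constant is identified (Theorem 1).

The second mechanism requires rotations. For uniform inputs and $s\le 3$ relevant coordinates, the exponents of the best *diagonal* map are asymptotically uniform on a simplex (Theorem 4). This is proved without restriction for $d=2$, and with a subpolynomial lower bound on the weights for $d\ge3$.

Earlier theory for nearest-neighbour variance estimators treats a fixed metric [4], [5], or shows that a greedy search finds a sufficient set of coordinates [6], [7]. For kernel smoothers, a cross-validated bandwidth matrix gives a prediction rate which depends on $s$ [8], but that result does not describe the selected matrix.

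The closest result is that of Chen, Li, Liu and Ruan [9], in which kernel ridge regression with a learned linear map recovers the exact rank without a rank penalty. It needs a sufficiently small ridge parameter, and independence of the relevant and irrelevant components (relaxed there to cover, for example, Gaussian inputs). Its mechanism is a property of the population objective. Here the components may be dependent, and for $s=2,3$ the expected objective even predicts the wrong exponents. Dedicated estimators of the dimension are also available [10], and the unweighted gradient outer product has been proposed as a metric in [11].

Section II defines the problem, Section III contains the results and their proofs, and Section IV discusses their use.

## II. Problem Definition: Dimension Selection

### A. The Delta Test for Linear Maps

The data are $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le M$, with $d\ge2$ fixed. For a non-zero $d\times d$ matrix $A$, let $N(i)$ be the index $j\ne i$ minimising $|A(X_i-X_j)|$, with ties going to the smallest index. The Delta test is
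$$\delta=\frac1{2M}\sum_{i=1}^M\big(Y_i-Y_{N(i)}\big)^2 .$$
It depends only on $A^\top A$ up to a positive factor. That factor is fixed by requiring $H=I+A^\top A$ to lie in
$$\mathcal H=\{H\succeq I:\ \det H=M^2\}.$$
Write $\delta(H)$, $N_H(i)$ and $\|u\|_H^2=u^\top(H-I)u$. Let $\hat H$ be any minimiser of $\delta$ on $\mathcal H$.

If $\mu_1^2\ge\dots\ge\mu_d^2\ge1$ are the eigenvalues of $H$, its *exponents* are
$$a_j=\frac{\log\mu_j}{\log M},\qquad a_j\ge0,\qquad\sum_ja_j=1 .$$
The normalisation makes neighbour distances of order one (Lemma 1). A point and its neighbour thus typically differ by about $M^{-a_j}$ along the $j$th eigenvector, and a direction is regarded as discarded when its exponent tends to zero. A subset of $k$ variables has exponents $(1/k,\dots,1/k,0,\dots,0)$.

### B. Assumptions and Notation

The following hold throughout.

- The $X_i$ are i.i.d. with law $\nu$ and density $p$. On a bounded open convex set $\mathcal X$ of diameter $\Delta$, the density is continuous and lies between two positive constants. It vanishes elsewhere.
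- $Y_i=f(X_i)+\varepsilon_i$, where $f$ is $C^1$ near the closure of $\mathcal X$ and is not constant on $\mathcal X$.
- The $\varepsilon_i$ are i.i.d. and independent of the inputs, with mean $0$, variance $\sigma^2>0$ and $\mathrm E\varepsilon^{16}<\infty$. Put $\beta=\mathrm{Var}(\varepsilon^2)$.

The relevant subspace is $S=\mathrm{span}\{\nabla f(x):x\in\mathcal X\}$, with dimension $s$ and orthogonal projection $P$. By convexity, $|f(x)-f(y)|\le C|P(x-y)|$.

Positive constants $c,C$ do not depend on $M$ or $H$. "With high probability" (w.h.p.) means with probability tending to one. Put $\ell=\log M$ and $g=(\log\ell)^2$. A quantity is *negligible* if it is $O(e^{-cg})$, which is smaller than every power of $1/\ell$.

## III. Theoretical Considerations

The graphs, the bias and the noise are treated in turn, and the resulting lemmas are combined in Section III-D.

### A. The Nearest-Neighbour Graphs

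Let $D_i$ be the in-degree of $i$ in the graph with edges $i\to N_H(i)$. Let $\rho_i\le\rho_i'$ be the $\|\cdot\|_H$-distances from $X_i$ to its two nearest neighbours. Almost surely no hyperplane contains $d+1$ inputs, and three standard facts follow.

**(G1)** For every $H$, each point is the first or second neighbour of at most $C$ others. Indeed, at most $d$ inputs share an image under $A$. Apart from these, each cone of angular diameter below $60^\circ$ with apex $AX_j$ contains the images of at most two such points [12].

**(G2)** At most $M^C$ different graphs occur as $H$ varies. The graph is determined by the signs of at most $M^3$ linear forms in $A^\top A$.

**(G3)** Consider the average over $i$ of a bounded function of $X_i$, its two nearest neighbours, and the edges into and out of $i$, for one or two fixed matrices. By (G1), replacing one input changes at most $C$ terms. By McDiarmid's inequality [13], any $M^C$ such averages are w.h.p. all within $M^{-1/3}$ of their expectations.

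*Lemma 1:* Uniformly in $H$, for $0<\theta\le1$ and $2\le R\le M^{1/(d+1)}$,
$$\Pr(\rho_1\le\theta)\le C\theta,\qquad\Pr\big(\rho_1'\le(1+\theta)\rho_1\big)\le C\theta,$$
$$\Pr(\text{an edge into or out of }1\text{ is longer than }R)\le CR^{-1/d}.$$

*Proof:* Condition on $X_1=x$, and let $F(r)=\nu\{y:\|y-x\|_H\le r\}$. Substitute $y=x+H^{-1/2}z$, with $z$ written in an eigenbasis of $H$. Then $dy=dz/M$, and for $y\in\mathcal X$,
$$\|y-x\|_H^2=\sum_j(1-\mu_j^{-2})z_j^2\ \ge\ |z|^2-\Delta^2 .$$
Since $\mu_1\ge M^{1/d}$, it follows that $F(\theta)\le C\theta/M$. This gives the first bound.

By convexity of $\mathcal X$, multiplying $r$ by $1+\theta$ multiplies the volume of $\{y\in\mathcal X:\|y-x\|_H\le r\}$ by at most $(1+\theta)^d$. Hence $F((1+\theta)r)\le(1+C\theta)F(r)$. The ratio $F(\rho_1)/F(\rho_1')$ is uniform on $(0,1)$, which gives the second bound.

Put $b=R^{-1/d}$. Except with probability $Cb$, the point $x$ is at least $2b$ from the boundary. Every $z$ with $|z_1|\le R/2$ and $|(z_2,\dots,z_d)|\le b$ then gives a point of $\mathcal X$ within distance $R$. Thus $F(R)\ge cR^{1/d}/M$, and $\Pr(\rho_1>R)\le CR^{-1/d}$. By exchangeability, the expected number of edges into $1$ longer than $R$ equals $\Pr(\rho_1>R)$. ∎

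For positive definite matrices, let $\mathrm{dist}(H,H')$ be the least $\eta$ with $e^{-\eta}H\preceq H'\preceq e^\eta H$. This metric is invariant under congruence. Fix a maximal $\ell^{-16}$-separated set $\mathcal N\subset\mathcal H$, and let $\pi H$ be an element of $\mathcal N$ closest to $H$.

*Lemma 2:* Let $\ell^{-16}\le\eta=o(1)$, and fix at most $M^C$ matrices $H\in\mathcal H$. With high probability, for each of them and every $H'\in\mathcal H$ with $\mathrm{dist}(H,H')\le\eta$, the maps $N_H$ and $N_{H'}$ differ at no more than $C\eta^{1/4}M$ indices.

*Proof:* For $|u|\le\Delta$,
$$\big|\|u\|_{H'}^2-\|u\|_H^2\big|\le2\eta\big(\|u\|_H^2+\Delta^2\big).$$
If $\rho_i>\eta^{1/4}$, all distances from $X_i$ change by a relative amount $O(\eta^{1/2})$. If also $\rho_i'>(1+\eta^{1/4})\rho_i$, its neighbour is unchanged. Lemma 1 and (G3) bound the number of other indices. ∎

The next lemma counts the distinguishable metrics.

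*Lemma 3:* Let $H_0\succeq I/2$, and put $n=M/\sqrt{\det H_0}$ and $K=H_0^{-1/2}HH_0^{-1/2}$. For every unit vector $e$ and $0<\alpha\le1$,
$$\#\{H\in\mathcal N:\ H\succeq H_0,\ e^\top Ke\le\alpha^2n^2\}\le\ell^C\alpha\,n^{d-1}.$$
For $\alpha=1$ the condition involving $e$ holds automatically. In particular, $\#\mathcal N\le M^C$.

*Proof:* The matrices counted satisfy $K\succeq I$ and $\det K=n^2$, so $K\preceq n^2I$. Use the congruence-invariant measure $(\det K)^{-(d+1)/2}dK$. The open balls of radius $\ell^{-16}/2$ around these matrices are disjoint, and each has measure at least $\ell^{-C}$.

Write $K=O\,\mathrm{diag}(k_j^2)\,O^\top$ with $k_1\ge\dots\ge k_d$. In these coordinates the measure is a constant times [14]
$$\prod_{i<j}\Big(\frac{k_i}{k_j}-\frac{k_j}{k_i}\Big)\prod_j\frac{dk_j}{k_j}\,dO ,$$
where $dO$ is Haar measure. On the balls, $k_d\ge1/2$ and $cn\le\prod_jk_j\le Cn$. The first product is therefore at most $Cn^{d-1}\prod_{j\ge2}k_j^{-2(j-1)}$.

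On the balls the first column $\omega$ of $O$ also satisfies $k_1|\omega\cdot e|\le2\alpha n$. This confines $O$ to a set of Haar measure at most $C\alpha\prod_{j\ge2}k_j$. The product of the two bounds is at most $C\alpha n^{d-1}$, and each $\log k_j$ ranges over an interval of length $O(\ell)$. ∎

Locally the graph has a Poisson limit, as for a fixed metric [15], but the limit now depends on how $H$ degenerates. Let $\mathcal T$ be the compact set of singular symmetric matrices with $0\preceq T\preceq I$. For $T\in\mathcal T$, draw $X\sim\nu$ and then a Poisson process on $\mathbb R^d$ with intensity $z\mapsto p(X+Tz)$. Add the origin, and form the nearest-neighbour graph for the squared distance
$$q_T(z)=|z|^2-|Tz|^2 .$$
There are infinitely many points, as $T$ is singular. There are finitely many in each $q_T$-ball, as $|Tz|\le\Delta$ at every point.

Let $Z$ be the neighbour of the origin, $D$ the in-degree of the origin, and $\chi$ the indicator that the origin is the neighbour of $Z$. Given $X$, the vector $Z$ has a density which is positive near $0$. Put $m_T(x)=\mathrm E[D\mid X=x]$ and
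$$v(T)=\sigma^4(1+\mathrm E\chi)+\tfrac\beta4\,\mathrm E\big(D-m_T(X)\big)^2,\qquad v_*=\sup_{T\in\mathcal T,\ PT=0}v(T).\tag{1}$$
The cone argument bounds $D$, so $\sigma^4\le v_*<\infty$. For the sample, put $m_H(x)=\mathrm E[D_1\mid X_1=x]$.

*Lemma 4:* Suppose that $H^{-1/2}\to T$ along a sequence of sample sizes. Then
$$\big(X_1,\ H^{-1/2}(X_{N(1)}-X_1),\ D_1,\ \mathbf 1\{N(N(1))=1\}\big)\to(X,Z,D,\chi)$$
in distribution, and $m_H\to m_T$ in $L^2(\nu)$.

*Proof:* Given $X_1=x$, the points $H^{-1/2}(X_j-x)$ are independent with density $p(x+H^{-1/2}z)/M$. The numerator converges boundedly to $p(x+Tz)$ off the boundary of the convex set $\{z:x+Tz\in\mathcal X\}$. So on bounded sets the rescaled sample converges in total variation to the Poisson process.

The edges of length at most $R$ at the origin are determined by the points with $|z|\le2R+\Delta$. The squared distance converges to $q_T\not\equiv0$, and the limit has no ties almost surely. These edges therefore converge in law for every $x$. By Lemma 1 and (G1), the truncation can be removed by letting $R\to\infty$. ∎

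### B. The Bias

Put $\psi_i=(f(X_i)-f(X_{N_H(i)}))^2$ and
$$B(H)=\frac1{2M}\sum_i\psi_i,\qquad h(H)=\|PH^{-1/2}\|,$$
with the operator norm. Then $\mathrm E\delta(H)=\sigma^2+\mathrm EB(H)$. The number $h=h(H)$ is the least one with $P\preceq h^2H$, so $\mu_s\ge1/h$.

*Lemma 5:*

(a) For all $H$, $B(H)\le C(\ell h^2+1/M)$.

(b) If $s\ge3$ and $h=O(M^{-1/s})$, the fraction of indices with $M^{2/s}\psi_i>r$ is $O(r^{-s/2})$ for all $r\geq 1$. In particular, $B(H)=O(M^{-2/s})$.

(c) With high probability, $B(H)\ge c\,h(H)^2$ for all $H$.

*Proof:* Let $\Phi(r)$ be the fraction of indices with $\rho_i>r$. Their images under $A$ are more than $r$ apart and lie in a box with sides at most $\Delta\mu_j$. As $\prod_j\mu_j=M$,
$$\Phi(r)\le C\Big/\prod_j\min(\mu_j,r),\qquad r\ge1.\tag{2}$$
The $j$th unit eigenvector $e_j$ of $H$ satisfies $|Pe_j|\le\min(1,h\mu_j)$. The component of $X_{N(i)}-X_i$ along it is at most $\min(\Delta,(\rho_i+\Delta)/\mu_j)$. Hence
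$$B(H)\le C\sum_j\min(\mu_j^{-2},h^2)\Big(1+\int_1^{\mu_j}r\,\Phi(r)\,dr\Big).$$
By (2), the integral over $[1,\mu_2]$ is at most $C\ell$, and that over $[\mu_2,\mu_1]$ is at most $C\mu_1^2/M$. This proves (a).

In case (b), $\mu_1,\dots,\mu_s$ are all of order $M^{1/s}$, and $\rho_i\le\Delta\mu_1$. So (2) gives $\Phi(r)\le Cr^{-s}$ for all $r\ge1$. Also $M^{2/s}\psi_i\le C(1+\rho_i^2)$, which proves (b).

For (c), every sequence of matrices has a subsequence with $H^{-1/2}\to T$ and $PH^{-1/2}/h\to L$, where $\|L\|=1$. By Lemma 4, in distribution,
$$\frac{f(X_{N(1)})-f(X_1)}h\ \to\ \int_0^1\nabla f(X+\tau TZ)^\top LZ\,d\tau.\tag{3}$$
The range of $L$ is a non-zero subspace of $S$, so $L^\top\nabla f\ne0$ on an open set. For small $Z$ the limit is $\nabla f(X)^\top LZ+o(|Z|)$, and it is therefore non-zero with positive probability.

It follows that $\mathrm E\min(1,\psi_1/h^2)\ge c$ for all $H$ and all large $M$. By (G3) the corresponding averages are at least $c/2$ on $\mathcal N$. Lemma 2 and $h(\pi H)/h(H)\to1$ extend the bound to $\mathcal H$. ∎

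Suppose $s\le3$ and $s<d$, and fix $1/4<a<1/s$. Take the metric with exponent $a$ on $S$ and $(1-sa)/(d-s)$ on $S^\perp$. It discards nothing, yet by (a) its bias is $o(M^{-1/2})$, which is below the fluctuations of $\delta$.

### C. The Noise

With high probability $\max_i|\varepsilon_i|\le M^{1/16}$, and $\delta$ is unchanged when a constant is added to all outputs. The noise can therefore be truncated at this level and recentred. This changes $\sigma^2$ by $O(M^{-7/8})$ and $\beta$ by $o(1)$, and the same symbols are kept.

Call $W=M^{-1/2}\sum_{i\le M}w_i$ a *local sum* if the $w_i$ are centred, bounded by $CM^{1/8}$, and have a dependency graph of bounded degree.

*Lemma 6:* Let $W_1,\dots,W_m$ be local sums, where $m\to\infty$ and $m\le M^C$.

(a) If their variances are at most $v$, and $v\ge\ell^{-4}$, then $\max_j|W_j|\le(1+o_P(1))\sqrt{2v\log m}$.

(b) Suppose that each $W_j+W_k$ is a local sum, the variances converge uniformly to $v>0$, and the covariances for $j\ne k$ are uniformly $o(1/\ell)$. Then $\max_jW_j\ge(1-o_P(1))\sqrt{2v\log m}$.

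*Proof:* Consider $M$ variables bounded by $b$, with a dependency graph of maximal degree less than $k$. The $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}Mk^{r-1}b^r$ in absolute value [16, Theorem 9.1.7]. Summing over $r\ge3$ gives, for a local sum and $|t|\le\ell^3$,
$$\log\mathrm Ee^{tW}=\tfrac12t^2\,\mathrm{Var}\,W+O(\ell^9M^{-1/8}).\tag{4}$$
Markov's inequality with $t=\sqrt{2\log m/v}$ proves (a).

Part (b) uses the truncated second moment method familiar from the random energy model [17]. Fix $0<a<1$, and put $t=\sqrt{2a\log m/v}$, $b=(\log m)^{1/4}$, $V_j=\mathrm{Var}\,W_j$ and
$$U_j=e^{tW_j-t^2V_j/2}\,\mathbf 1\{|W_j-tV_j|\le b\}.$$
By (4) at $t$ and $t\pm1$, $\mathrm EU_j=1+o(1)+O(e^{-b})\to1$. By (4) for $W_j+W_k$, $\mathrm EU_jU_k\le1+o(1)$ when $j\ne k$. Finally, $U_j\le m^{a+o(1)}$, so $\mathrm EU_j^2=o(m)$.

The average of the $U_j$ thus tends to $1$ in $L^2$. With high probability some $U_j$ is positive, and then $W_j\ge tV_j-b$. Let $a\uparrow1$. ∎

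Given the inputs,
$$W_H=M^{-1/2}\sum_i\Big[\varepsilon_i\varepsilon_{N(i)}-\tfrac12(D_i-1)(\varepsilon_i^2-\sigma^2)\Big]$$
is a local sum with bounded variance. Expanding the squares and using $\sum_iD_i=M$ gives
$$\delta(H)=\frac1M\sum_i\varepsilon_i^2+B(H)-\frac{W_H}{\sqrt M}+\frac1M\sum_ic_i\varepsilon_i .$$
The $c_i$ depend only on the inputs and the graph, and $\sum_ic_i^2\le CMB(H)$ by (G1). By Hoeffding's inequality and (G2), the last term is w.h.p. bounded for all $H$ by
$$CM^{1/16}\sqrt{\ell B(H)/M}\ \le\ B(H)/\ell+M^{-3/4}.$$
Together with Lemma 6(a), this shows that w.h.p., uniformly in $H$,
$$\delta(H)=\frac1M\sum_i\varepsilon_i^2+\big(1+O(1/\ell)\big)B(H)-\frac{W_H}{\sqrt M}+O(M^{-3/4}),\qquad|W_H|\le C\sqrt\ell.\tag{5}$$
The first term is $\sigma^2+O_P(M^{-1/2})$.

In the situation of Lemma 2, $W_H-W_{H'}$ is a local sum with conditional variance $O(\eta^{1/4})$. So for any fixed family of $M^C$ matrices $H$, Lemma 6(a) and (G2) give, w.h.p.,
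$$|W_H-W_{H'}|\le C\ell^{-3/2}\quad\text{whenever }\mathrm{dist}(H,H')\le\ell^{-16}.\tag{6}$$

Part of $W_H$ is shared by many metrics and has to be removed. Let $\xi_H$ be defined like $W_H$, with $D_i-m_H(X_i)$ in place of $D_i-1$. With primes referring to $H'$, the covariance of $\xi_H$ and $\xi_{H'}$ given the inputs is
$$\frac1M\sum_i\Big[\sigma^4\mathbf 1\{N(i)=N'(i)\}+\sigma^4\mathbf 1\{N'(N(i))=i\}+\tfrac\beta4\big(D_i-m_H(X_i)\big)\big(D_i'-m_{H'}(X_i)\big)\Big].\tag{7}$$
This is an average of the type in (G3). If $H'=H$ and $H^{-1/2}\to T$, its expectation tends to $v(T)$ by Lemma 4.

*Lemma 7:*

(a) Over any fixed family of $M^C$ matrices, $\max|W_H-\xi_H|=o_P(\sqrt\ell)$.

(b) If $\{u:u^\top Hu\le1,\ u^\top H'u\le1\}$ has volume $O(e^{-g}/M)$, the expectation of (7) is negligible.

*Proof:* (a) The difference is $\frac1{2\sqrt M}\sum_i(1-m_H(X_i))(\varepsilon_i^2-\sigma^2)$. Fix $\theta>0$. By Lemma 4 and compactness of $\mathcal T$, there are finitely many $T$ such that, for large $M$, every $m_H$ is within $\theta$ of one of the $m_T$ in $L^2(\nu)$. The sums formed with these $m_T$ are $O_P(1)$. The remainders are local sums of independent terms with variance $O(\theta^2)$, so their maximum is at most $C\theta\sqrt\ell$ w.h.p.

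(b) Let $R=e^{g/(2d)}$. Let $U,U'\subset\mathcal X$ be the balls of radius $2R$ around $X_1$ for the two metrics. Then
$$M\nu(U\cup U')\le CR^d,\qquad M\nu(U\cap U')\le CR^de^{-g}.$$
Outside an event of negligible probability, $U\cap U'$ contains no other input, and all edges at $1$ have length at most $R$ in their own metric (Lemma 1). Both indicators in (7) then vanish for $i=1$. Moreover, $D_1$ and $D_1'$ then equal bounded functions of the sample in the disjoint sets $U$ and $U'\setminus U$.

Given $X_1$, the sample in $U\cup U'$ is within $M\nu(U\cup U')^2=O(e^g/M)$ of a Poisson process in total variation, by the Poisson approximation to the binomial law. For a Poisson process the two functions are independent. Hence $\mathrm E\,\mathrm{Cov}(D_1,D_1'\mid X_1)$ is negligible. ∎

For $s\le4$ put $\gamma=(d-1)(1-s/4)$.

*Lemma 8:* If $s\le3$, then $\delta(\hat H)\le\sigma^2-(1-o_P(1))\sqrt{2\gamma v_*\ell/M}$.

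*Proof:* Fix $T\in\mathcal T$ with $PT=0$, and a unit vector $e\in S$. Let $H_1$ equal $\ell\sqrt M$ times the identity on $S$. On $S^\perp$ let it equal $\max(T,1/\ell)^{-2}$, the maximum being applied to the eigenvalues. Put $n_1=M/\sqrt{\det H_1}=M^{1-s/4+o(1)}$.

Among the unit vectors within $1/\ell$ of $e$, choose a maximal $(e^g/n_1)$-separated set. It has $M^{\gamma+o(1)}$ elements $\omega$. For each, define
$$H_\omega=H_1^{1/2}\big(I+(n_1^2-1)\omega\omega^\top\big)H_1^{1/2}\in\mathcal H .$$
These matrices have three properties.

1. Since $H_\omega\succeq H_1$, Lemma 5(a) gives $B(H_\omega)\le CM^{-1/2}$.
2. Since $H_1^{-1/2}\to T$ and $H_1^{-1/2}\omega\to0$, uniformly in $\omega$,
$$H_\omega^{-1}=H_1^{-1}-(1-n_1^{-2})H_1^{-1/2}\omega\omega^\top H_1^{-1/2}\to T^2 .$$
3. In the coordinates $w=H_1^{1/2}u$, the intersection of the ellipsoids of $H_\omega$ and $H_{\omega'}$ satisfies $|w|\le1$ and $|\omega\cdot w|,|\omega'\cdot w|\le1/n_1$. Its volume there is at most $Cn_1^{-2}/|\omega-\omega'|\le Ce^{-g}/n_1$. In the original coordinates it is at most $Ce^{-g}/M$.

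By (G3) and Lemma 7(b), the $\xi_{H_\omega}$ w.h.p. have conditional variances $v(T)+o(1)$ and negligible conditional covariances. Lemma 6(b), Lemma 7(a) and (5) give the claim with $v(T)$ in place of $v_*$. Take the supremum over $T$. ∎

### D. Analysis of the Minimiser

*Theorem 1:* If $s\le4$, then with $v_*$ as in (1),
$$\sqrt{\frac M{\log M}}\,\big(\sigma^2-\delta(\hat H)\big)\ \to\ \sqrt{\frac{(d-1)(4-s)\,v_*}2}\qquad\text{in probability.}$$

*Proof:* For $s\le3$, Lemma 8 is the required upper bound on $\delta(\hat H)$. For $s=4$, Lemma 5(b) applied to $\sqrt M\,P+(I-P)$ gives $\delta(\hat H)\le\sigma^2+O_P(M^{-1/2})$. In both cases, (5) and Lemma 5(c) show that w.h.p.
$$h(\hat H)^2\le C\sqrt{\ell/M}.\tag{8}$$
Put $H_0=\frac12(I+\ell^{-1}\sqrt M\,P)$, for which $n=M^{1-s/4+o(1)}$ in Lemma 3. By (8), $\pi\hat H$ lies w.h.p. in $\mathcal N_0=\{H\in\mathcal N:H\succeq H_0\}$. By Lemma 3, $\#\mathcal N_0\le M^{\gamma+o(1)}$.

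Every limit $T$ of $H^{-1/2}$ with $H\in\mathcal N_0$ has $PT=0$. By compactness, Lemma 4 and (G3), the conditional variances of the $\xi_H$ on $\mathcal N_0$ are w.h.p. at most $v_*+o(1)$.

Let $\mathcal A\subset\mathcal N_0$ be a deterministic set with at most $M^{a+o(1)}$ elements. Lemma 6(a), Lemma 7(a), (5) and (6) give
$$\min_{H:\ \pi H\in\mathcal A}\delta(H)\ \ge\ \sigma^2-\big(\sqrt{2av_*}+o_P(1)\big)\sqrt{\ell/M}.\tag{9}$$
Take $\mathcal A=\mathcal N_0$ and $a=\gamma$. ∎

For $s\ge5$, let $p_S$ be the density of $PX$ on $S$, and define the positive definite operators on $S$
$$\Omega=\mathrm E\big[p_S(PX)^{-2/s}\,\nabla f(X)\nabla f(X)^\top\big],\qquad\bar\Omega=\Omega/(\det\Omega)^{1/s}.$$
Let $H^*$ equal $M^{2/s}\bar\Omega$ on $S$ and the identity on $S^\perp$. Let $c_s=\Gamma(1+2/s)V_s^{-2/s}$, where $V_s$ is the volume of the unit ball in $\mathbb R^s$. This is the mean squared neighbour distance in a Poisson process of unit intensity.

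*Theorem 2:* If $s\ge5$, then in probability
$$\mathrm{dist}(\hat H,H^*)\to0,\qquad M^{2/s}\big(\delta(\hat H)-\sigma^2\big)\to\tfrac12c_s(\det\Omega)^{1/s}.$$

*Proof:* Put $b_*=c_s(\det\Omega)^{1/s}$. As $\sqrt{\ell/M}=o(M^{-2/s})$, (5) gives $B(\hat H)\le(1+o(1))B(H^*)+o(M^{-2/s})$ w.h.p. By Lemma 5(b) and (c), there is a constant $C_0$ with $h(\pi\hat H)\le C_0M^{-1/s}$ w.h.p.

Consider any deterministic sequence with $h(H)\le C_0M^{-1/s}$. Along a subsequence, in blocks for $S\oplus S^\perp$,
$$\big(M^{1/s}P+I-P\big)H^{-1/2}\to\begin{pmatrix}L_1&L_2\\0&T_\perp\end{pmatrix},\qquad\det L_1\det T_\perp=1,$$
with $L_1$ and $T_\perp$ positive definite. The limit in Lemma 4 is $T=0\oplus T_\perp$. As in (3), and because $\nabla f(x)$ depends only on $Px$, the variable $M^{2/s}\psi_1$ converges in law to
$$\Psi=\big(\nabla f(X)^\top(L_1Z_S+L_2Z_\perp)\big)^2 .$$

Given $X$, the $S$-components of the Poisson points form a homogeneous process of intensity $p_S(PX)/\det T_\perp$. The other components are i.i.d. marks. Thus the law of $Z$ is invariant under orthogonal maps of $S$, and $|Z_S|$ is at least the neighbour distance in the homogeneous process. Hence
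$$\begin{aligned}\mathrm E\Psi&=\tfrac1s\,\mathrm E\big[|L_1\nabla f(X)|^2|Z_S|^2\big]+\mathrm E\big(\nabla f(X)^\top L_2Z_\perp\big)^2\\&\ge\tfrac{c_s}s(\det T_\perp)^{2/s}\,\mathrm{tr}(L_1\Omega L_1)\ \ge\ b_*,\end{aligned}$$
where the last step is the arithmetic–geometric mean inequality.

Equality forces $L_2=0$, since $Z_\perp$ has a density and the gradients span $S$. It also forces $T_\perp=I$. Otherwise the marks add a non-constant amount to $q_T$, and with positive probability $Z$ is not the point with the smallest $S$-component. Equality in the last step then gives $L_1=\bar\Omega^{-1/2}$. So $\mathrm E\Psi=b_*$ implies $(H^*)^{1/2}H^{-1/2}\to I$, and hence $\mathrm{dist}(H,H^*)\to0$.

For $H=H^*$ equality holds. Then (G3) and the tail bound in Lemma 5(b) give $2M^{2/s}B(H^*)\to b_*$.

Let $b_R(H)=\mathrm E\min(R,M^{2/s}\psi_1)$. For every $\theta>0$ there are $R$ and $\theta'>0$ such that, for large $M$ and $h(H)\le C_0M^{-1/s}$,
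$$b_R(H)\ge b_*-\theta,\qquad\text{and}\qquad b_R(H)\ge b_*+\theta'\ \text{ if }\ \mathrm{dist}(H,H^*)\ge\theta .$$
Otherwise a sequence of counterexamples with $R\to\infty$ and $\theta'\to0$ would contradict the preceding paragraphs. Finally, (G3) and Lemma 2 give
$$b_R(\pi\hat H)-o_P(1)\le2M^{2/s}B(\hat H)\le b_*+o_P(1).$$
Both claims follow, the second by (5). ∎

*Theorem 3:* The exponents $\hat a=(\hat a_1,\dots,\hat a_d)$ of $\hat H$ converge in probability:
$$\hat a\to\begin{cases}(1,0,\dots,0)&s=1,\\(\frac34,\frac14,0,\dots,0)&s=2,\\(\frac12,\frac14,\frac14,0,\dots,0)&s=3,\\(\frac1s,\dots,\frac1s,0,\dots,0)&s\ge4.\end{cases}$$
In particular, $\#\{j:\hat a_j>1/(4d)\}=s$ w.h.p. The projection $\hat P$ onto the $s$ leading eigenvectors of $\hat H$ satisfies
$$\|\hat P-P\|\le M^{-1/\max(s,4)+o_P(1)}.$$

*Proof:* By (8) and Theorem 2, $h(\hat H)\le M^{-1/\max(s,4)+o_P(1)}$. Since $\mu_s\ge1/h$, the first $s$ exponents are at least $1/\max(s,4)-o_P(1)$. The exponents sum to one, so this determines them for $s\ge4$.

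Let $s\le3$. Fix a unit vector $e\in S$ and $0<\theta<\gamma$, and take $H_0$ as in the proof of Theorem 1. By Lemma 3, at most $M^{\gamma-\theta+o(1)}$ elements of $\mathcal N_0$ satisfy $e^\top Ke\le M^{-2\theta}n^2$. By (9) and Lemma 8, $\pi\hat H$ is w.h.p. not among them. As $e$ is an eigenvector of $H_0$,
$$e^\top\hat He\ \ge\ c\,\ell^{-1}\sqrt M\,M^{-2\theta}n^2 .$$
Since $\theta$ is arbitrary, $\hat a_1\ge1-(s-1)/4-o_P(1)$. The lower bounds on the first $s$ exponents now sum to one, which determines all the exponents.

For a unit vector $u$ with $\hat Pu=0$,
$$|Pu|\le h(\hat H)\,|\hat H^{1/2}u|\le h(\hat H)\,M^{\hat a_{s+1}}.$$
The two projections have equal rank, so $\|\hat P-P\|=\|P(I-\hat P)\|$, and the bound follows. ∎

For $s=2,3$, Lemma 5(a) and (c) show that the *expected* Delta test is smallest where $h=M^{-1/s+o(1)}$. This corresponds to the exponents $(\frac12,\frac12)$ and $(\frac13,\frac13,\frac13)$. The expectation thus predicts the right dimension but the wrong metric.

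### E. On Diagonal Scalings

The count in Lemma 3 comes from rotations. Without them no exponents are favoured, and the optimum is spread uniformly, as is the location of the maximum of a stationary Gaussian process with rapidly decaying correlations [18].

In this subsection $\nu$ is uniform on $(0,1)^d$, and $S$ is spanned by the first $s\le3$ coordinate axes. For $t_j\ge0$ with $\sum_jt_j=\ell$, write $H_t=\mathrm{diag}(e^{2t_j})$ and $W_t=W_{H_t}$.

*Lemma 9:* Fix $J$. Let $E_1,\dots,E_J$ be translates of one another, contained in $\{t:\min_jt_j\ge g\}$ and at least $g$ apart in the maximum norm. Then for each $k$,
$$\Pr\Big(\sup_{E_k}W_t>\max_{i\ne k}\sup_{E_i}W_t+1/\ell\Big)\to1/J .$$

*Proof:* Let $c(t,t')$ be the expectation of the conditional covariance of $W_t$ and $W_{t'}$. That covariance is (7) with $m_H$ and $m_{H'}$ replaced by $1$.

*Stationarity.* If $\min_jt_j\ge g$, the forms $u^\top(H_t-I)u$ and $u^\top H_tu$ differ by a relative amount at most $e^{-2g}$. By Lemma 1, using the latter changes the edges at point $1$ with negligible probability. Outside a further event of negligible probability, these edges have length at most $e^{g/2}$, and $X_1$ is more than $2e^{-g/2}$ from the boundary. The edges are then determined by the sample in an ellipsoid centred at $X_1$ and contained in the cube.

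For $\sum_ju_j=0$, the map $\mathrm{diag}(e^{-u_j})$, centred at $X_1$, preserves volume. It carries the ellipsoids and distances for $(t,t')$ to those for $(t+u,t'+u)$. Hence $c(t+u,t'+u)-c(t,t')$ is negligible whenever all coordinates are at least $g$.

The same argument with translations of $X_1$, together with $\mathrm ED_1=1$, shows that $m_{H_t}-1$ is negligible in $L^1(\nu)$. If $t$ and $t'$ are $g$ apart, their ellipsoids intersect in volume at most $C\prod_je^{-\max(t_j,t_j')}\le Ce^{-g}/M$. So $c(t,t')$ is then negligible by Lemma 7(b).

*Gaussian comparison.* Take an $\ell^{-16}$-net of $E_1$ for dist, with at most $\ell^C$ points, and its translates in the other sets. By (6), the suprema differ from the maxima over the nets by $O_P(\ell^{-3/2})$. Let $W$ be the vector of the $W_t$ on the nets. Let $G$ be centred Gaussian with $J$ independent blocks, each with the covariance $c$ of the first net. By stationarity and (G3), w.h.p. the conditional covariance of $W$ differs negligibly from that of $G$.

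Given the inputs, $W$ is a sum of $M$ centred vectors of norm at most $\ell^CM^{-3/8}$, with a dependency graph of degree at most $\ell^C$. As usual in Stein's method [19], remove the first and second dependency neighbourhoods of each summand and apply Taylor's formula. For any $F$ with second derivatives at most $\ell^C$, this gives, conditionally on the inputs,
$$\mathrm E[W_tF(W)]=\sum_{t'}\mathrm{Cov}(W_t,W_{t'})\,\mathrm E\,\partial_{t'}F(W)+O(\ell^CM^{-1/8}).$$
For $G$ the identity is exact. Differentiating $\mathrm E\phi(\sqrt\tau\,W+\sqrt{1-\tau}\,G)$ in $\tau$ then shows that $\mathrm E\phi(W)-\mathrm E\phi(G)\to0$ for bounded $\phi$ whose first three derivatives are at most $\ell^C$.

*Ties.* Consider $m$ jointly Gaussian centred variables with variances at least $v$. By Nazarov's inequality [20], their maximum falls in a given interval of length $\theta$ with probability at most $\theta(\sqrt{2\log m}+2)/\sqrt v$. The block maxima of $G$ are i.i.d., so the $k$th exceeds all the others by $5/\ell$ with probability $1/J-o(1)$.

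Let $\phi$ be the indicator of a margin above $4/\ell$, mollified at scale $1/(2\ell)$ in each coordinate. The comparison shows that the event in the lemma has probability at least $1/J-o(1)$. The $J$ events are disjoint, which gives the matching upper bound. ∎

*Theorem 4:* Let the inputs be uniform on $(0,1)^d$, with $S$ spanned by the first $s\le3$ axes. Let $\hat t$ minimise $\delta(H_t)$ subject to $\min_jt_j\ge(\log\log M)^2$. Then $\hat t/\log M$ converges in distribution to the uniform law on
$$\Sigma=\Big\{a:\ \sum_ja_j=1,\quad a_j\ge\tfrac14\ \ (j\le s),\quad a_j\ge0\ \ (j>s)\Big\}.$$
A given irrelevant variable receives a larger weight than a given relevant one with limiting probability
$$\frac12\Big(\frac{3-s}{4-s}\Big)^{d-1}.$$
For $d=2$ the same holds when $\delta$ is minimised over all diagonal maps.

*Proof:* By Lemma 5(a), an interior point of $\Sigma$ has bias $o(M^{-1/2})$. As in (8), it follows that w.h.p. $\hat t_j\ge\ell/4-g$ for $j\le s$.

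Use $(a_2,\dots,a_d)$ as coordinates, and tile $[0,\infty)^{d-1}$ by closed cubes of side $1/r$, with $r>4d$ fixed. Let $J$ of them meet $\Sigma$. Call one of these *inner* if $a_j>1/4$ on it for all $j\le s$. To each of the $J$ cubes $Q$ associate the cube $(g,\dots,g)+\ell Q$ of values of $(t_2,\dots,t_d)$. For large $M$ these lie in $\{\min_jt_j\ge g\}$, and w.h.p. their union contains $\hat t$.

The *core* of such a cube is obtained by removing a slab of thickness $g$ at each face. For any fixed $k$, each slab is one of $k$ translates which lie in the cube and are $g$ apart. Apply Lemma 9 and let $k\to\infty$. With high probability, the supremum of $W_t$ over the slabs is below its supremum over the core by $1/\ell$.

By Lemma 9 again, each core beats all other cores by $1/\ell$ with probability tending to $1/J$. On inner cubes $\sqrt M\,B=o(1/\ell)$ by Lemma 5(a), and elsewhere $B\ge0$. So by (5), $\hat t$ lies in the core of each inner cube with probability at least $1/J-o(1)$. The proportion of inner cubes tends to one as $r\to\infty$, which proves the convergence.

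In the limit $a_j=\frac14\mathbf 1\{j\le s\}+(1-s/4)U_j$, with $U$ uniform on the standard simplex. The stated probability follows from $\Pr(U_j-U_i>x)=\frac12(1-x)^{d-1}$ at $x=1/(4-s)$.

For $d=2$ it remains to exclude $t_2\in[0,g]$ when $s=1$. Cover this interval by a fine grid as in (6), and by a coarse grid of mesh $1/g$. By Lemma 6(a), the maximum on the coarse grid is $O_P(\sqrt{\log g})$. By Lemma 2, the $\ell^C$ differences between fine grid points and their closest coarse grid points have conditional variance $o(1)$. Hence $\sup_{t_2\le g}W_t=o_P(\sqrt{\log\ell})$.

On the other hand, Lemma 6(b) applies to points spaced $g$ apart in $\ell/4\le t_2\le\ell/2$, whose variances have a common limit by Lemma 4. With high probability one of them has $W_t\ge c\sqrt{\log\ell}$, and its bias is $o(M^{-1/2})$. So $\hat t_2>g$ w.h.p. ∎

The lower bound on the $t_j$ is $o(\log M)$. It therefore still permits the exponent zero, which is what Theorem 3 assigns to the irrelevant directions.

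## IV. Practical Considerations

The dimension should be read from the exponents, after the map has been normalised by $\det(I+A^\top A)=M^2$. Comparing each singular value with a fixed fraction of the largest is inconsistent. By Theorem 3 it reports dimension one when $s=2$ or $3$.

For a fixed metric the Delta test has a non-negative bias, and on that ground its final value is recommended in [2] as a target for the training error. After minimisation over linear maps, the value lies w.h.p. above the noise variance for $s\ge5$ and below it for $s\le3$.

Optimised diagonal weights should not be read as importances when few variables matter. For $s=1$ and $d=2$, Theorem 4 shows that they rank the two variables wrongly with limiting probability $1/3$, at every fixed positive noise level.

These statements are asymptotic and concern global minimisers. No experiments are reported here, and the sample size at which the limits become visible will depend on the signal-to-noise ratio.

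## V. Conclusions and Discussion

Under the assumptions of Section II, the Delta test minimised over all linear maps identifies the relevant subspace and its dimension without a penalty. With at least four relevant directions, the bias argument of [2] explains this. With fewer, the bias only delimits a set of admissible metrics, and the noise selects from the most numerous part of that set. For general linear maps this part consists of the most degenerate metrics. For diagonal maps, in the setting of Theorem 4, no part dominates and nothing is discarded.

Two questions remain open. For $s\le4$ the discarded singular values are shown to be $M^{o_P(1)}$, but their exact order is not determined. For $d\ge3$, Theorem 4 is proved only with a lower bound on the weights. Removing it would require comparing the variances $v(T)$ attached to the different faces of the simplex.
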